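\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{known}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{Depth and Fan-in of Universal Deep Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many layers a Deep Belief Network (DBN) of width $n$ needs in order to approximate every distribution on $\{0,1\}^n$, when each unit has at most $k$ parents. We show that $\frac{2^n}{nk}+O(n^{10}2^{n-k})$ hidden layers suffice for every $k\geq3$, and that no depth suffices for $k=2$. For fully connected layers this gives depth $\frac{2^n}{n^2}$ plus a polynomial in $n$, in place of the bound of order $\frac{2^n}{n}$ of \citet{MA11}. We also prove that $(1-O(n^{-1/2}))\frac{2^n}{nk}$ hidden layers are necessary, which for $k=o(\sqrt n)$ is more than parameter counting requires. Together, the two bounds determine the minimal depth asymptotically for every fan-in between $13\log_2n$ and $n$.
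\end{abstract}

\section{Introduction}

This paper continues the study of narrow universal approximators begun by \citet{SH08}, \citet{LB10} and \citet{MA11}. We ask how shallow and how sparsely connected such a network can be. We begin with the model.

A DBN \citep{HOT06} of width $n$ and depth $L$ has a visible layer with state $x^0$ and hidden layers with states $x^1,\ldots,x^L$, all in $\{0,1\}^n$. Edges join consecutive layers. We call the neighbours of a unit in the next higher layer its {\em parents}. The top two layers form a Restricted Boltzmann Machine (RBM), with distribution
\[
\mu(x^{L-1},x^L)\propto\exp\big(x^{L-1}\cdot Mx^L+b\cdot x^{L-1}+b'\cdot x^L\big),
\]
where the matrix $M$ is supported on the edges. The other layers are sampled downwards. Given the layer above, each unit $u$ independently takes the value $1$ with probability $1/(1+e^{-\ell_u})$. Its {\em input} $\ell_u$ is an affine function of its parents, specified by one weight per edge and an offset. The conditional distribution of $x^{L-1}$ given $x^L$ has this form as well.

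The network has {\em fan-in} $k$ if no unit has more than $k$ parents. It is {\em universal} if, with the edges held fixed, its visible distributions are dense among all distributions on $\{0,1\}^n$. Equivalently, the Kullback--Leibler divergence from any target can be made arbitrarily small. We write $L(n,k)$ for the least depth of a universal DBN of width $n$ and fan-in $k$, and $L(n,k)=\infty$ if there is none. The usual fully connected model is the case $k=n$.

\citet{SH08} obtained universality with about $3\cdot2^n$ layers of width $n+1$. \citet{LB10} lowered the width to $n$ and the depth to about $2^n/n$, for $n$ a power of two. The best published bound that we know of for width $n$ is the following.

\begin{known}[\citealp{MA11}]
If $n=2^{b-1}+b$ for a positive integer $b$, then $L(n,n)\leq\frac{2^n}{2(n-b)}$.
\end{known}

This was extended to non-binary units by \citet{M14}, who expected the bound to be tight up to sublinear factors, and to Markov kernels by \citet{MM22}. \citet{S26} showed that networks of the size used by Sutskever and Hinton represent all strictly positive distributions exactly. The constructions behind the bounds above use units that recognize particular state vectors, and such units are connected to an entire layer.

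In the other direction, a DBN of fan-in $k$ has at most $Ln(k+1)+n$ parameters. Its visible distribution is a rational function of their exponentials, and the simplex has dimension $2^n-1$. Hence
\begin{equation}\label{eq:count}
L(n,k)\geq\frac{2^n-1-n}{n(k+1)}.
\end{equation}

Our contribution is the pair of bounds
\[
\Big(1-\frac{C}{\sqrt n}\Big)\frac{2^n}{nk}\;\leq\;L(n,k)\;\leq\;\frac{2^n}{nk}+Cn^{10}2^{n-k},
\]
valid for $n\geq5$ and $3\leq k\leq n$ with an absolute constant $C$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For large $n$, the upper bound improves the theorem of Mont\'ufar and Ay in depth and in connectivity at once. With logarithmically many parents the depth already drops by an unbounded factor, and with $n$ parents it drops by a factor of about $n/2$. The lower bound shows that, for $k=o(\sqrt n)$, the offsets counted in~\eqref{eq:count} do not save layers. The hypothesis $k\geq3$ is necessary (Proposition~\ref{prop:two}).

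\section{Results}

\subsection{Universal Deep Belief Networks}

Our main result is the following. Throughout, the constants in $O(\cdot)$ are absolute.

\begin{theorem}[Universal DBNs of given fan-in]\label{thm:upper}
For $n\geq5$ and $3\leq k\leq n$,
\[
L(n,k)\leq\frac{2^n}{nk}+O(n^{10}2^{n-k}).
\]
\end{theorem}

Taking $k=n$ and recalling~\eqref{eq:count}, we get:

\begin{corollary}\label{cor:full}
Fully connected DBNs satisfy
$\frac{2^n-1-n}{n(n+1)}\leq L(n,n)\leq\frac{2^n}{n^2}+O(n^{10})$.
\end{corollary}

We use {\em sharing}, the transfer of a chosen fraction of the mass of one state to another \citep{SH08}, and we let all units of a layer share simultaneously, as do \citet{LB10}. The earlier constructions arrange the transfers along Gray codes. We instead permute the cube, so that a large batch of states comes to lie where each unit can serve $k$ of them per layer. One permutation costs polynomially many layers, whatever the size of the batch. A unit with few parents necessarily acts on many states, so the method needs a region of probability zero in which to work. The second term of the bound pays for the permutations and for filling the last part of that region. Six lemmas prepare the proof.

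We identify $\{0,1\}^m$ with $\mathbb F_2^m$, write $e_i$ for the unit vectors and $\one$ for the all-ones vector, and call $\bar x=x+\one$ the {\em complement} of $x$. For $u\in\{0,1\}^m$, the {\em block} $[u]$ is the set of states in $\{0,1\}^n$ with prefix $u$. Its dimension is $n-m$. We put
\[
A_j=[0^j],\qquad W_j=[0^j]\cup[1^j].
\]
A set is {\em vacant} if it has probability zero. A state is {\em occupied} if it has positive probability.

A {\em step} is a Markov kernel on $\{0,1\}^n$ that is a limit of kernels of one directed layer with fixed edges and fan-in $k$. A product of steps is a limit of products of such kernels, and the top RBM approximates any point mass by means of its offsets. It therefore suffices to obtain every distribution from a point mass in the stated number of steps, {\em using edges that do not depend on the distribution}. This independence is part of the assertion of each lemma below.

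A {\em gate} is a permutation of the cube that exchanges one pattern on $r\leq3$ given coordinates with the complementary pattern, and changes nothing else. Every gate is a step. Indeed, code these $r$ coordinates by $\pm1$ and let $\xi$ be the pattern. Then the new value of coordinate $i$ is the sign of $(r-\frac12)x_i-\xi_i\langle\xi,x\rangle$. This is realized by scaling up the input, while the remaining units copy their coordinates. Gates are involutions and commute with complementation.

Call a list of vectors {\em separated} if no two of its entries are equal or complementary. The first lemma adapts standard devices of reversible computation to our gates, namely the gate of \citet{T80}, the use of a borrowed bit \citep{B95}, and synthesis from short cycles \citep{SPMH03}.

\begin{lemma}\label{lem:perm}
Let $m\geq5$.
\begin{enumerate}
\item[(a)] Every invertible affine map of $\mathbb F_2^m$ whose linear part fixes $\one$ is a product of $O(m^2)$ gates.
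\item[(b)] Let $(u_i)$ and $(v_i)$ be separated lists in $\mathbb F_2^m$, of the same length at most $2^{m-1}-2$, that differ in $d$ positions. Some product of $O(dm^2)$ gates maps $u_i$ to $v_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Negating one coordinate and swapping two coordinates are gates. The gates $001\leftrightarrow110$ and $010\leftrightarrow101$ on $(x_a,x_b,x_c)$, followed by the swap of $x_b$ and $x_c$, perform $x_a\gets x_a+x_b+x_c$. If a set $T$ of coordinates contains $1$ and $c\neq1$, then the linear involution
\[
\Lambda_{T,c}(x)=x+(x_1+x_c)\sum_{i\in T}e_i
\]
takes $O(|T|)$ gates: add $x_1+x_c$ to the other coordinates in $T$, and swap $x_1$ with $x_c$.

2. Use the coordinates $(x_1,z)$, where $z_i=x_i+x_1$ for $2\leq i\leq m$. An invertible linear map fixing $\one$ has the form $(x_1,z)\mapsto(x_1+\varphi(z),Hz)$ with $\varphi$ linear and $H$ invertible. Item 1 provides $z_a\gets z_a+z_b$ at constant cost, so Gaussian elimination produces $H$ with $O(m^2)$ gates. For $T=\{1,\ldots,m\}$, the map $\Lambda_{T,c}$ adds $z_c$ to $x_1$ and preserves $z$, so $\varphi$ also takes $O(m^2)$ gates. Translations are products of negations. This proves (a).

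3. Let $G$ be the gate $011\leftrightarrow100$ on $(x_1,x_a,x_b)$, so that $G(x)=x+z_az_b(e_1+e_a+e_b)$. For a fourth coordinate $c$, the map $\Lambda=\Lambda_{\{1,a,b,c\},c}$ preserves $z_a$ and $z_b$ and sends $e_1+e_a+e_b$ to $e_c$. Thus $\Lambda G\Lambda$ performs $z_c\gets z_c+z_az_b$.

More generally, a product of $r$ other $z$-coordinates can be added to $z_c$ with $O(r^2)$ gates, provided some further coordinate $z_d$ is not involved. For $r\geq3$, write the product as $\pi\pi'$, with $\lceil r/2\rceil$ factors in $\pi$, and apply the pair of operations
\[
z_d\gets z_d+\pi,\qquad z_c\gets z_c+z_d\pi'
\]
twice. This restores $z_d$ and adds $\pi\pi'$ to $z_c$. Each of the four operations has at most $\lfloor r/2\rfloor+1$ factors and leaves some $z$-coordinate uninvolved. The recursion gives the cost $O(r^2)$.

4. Split $z_4\cdots z_m$ into two nonempty products $\pi$ and $\pi'$, and apply the pair
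\[
z_2\gets z_2+z_3\pi,\qquad z_3\gets z_3+z_2\pi'
\]
twice. Nothing changes unless $\pi=\pi'=1$, and in that case the three nonzero values of $(z_2,z_3)$ are permuted cyclically. Since $x_1$ is preserved, we have obtained a double cycle $(u\,v\,w)(\bar u\,\bar v\,\bar w)$ for one separated triple. A triple is separated exactly when $u+v$, $u+w$ and $\one$ are linearly independent. So any two separated triples are related by a map as in (a). By conjugation, every such double cycle takes $O(m^2)$ gates.

5. For (b), note that at least two complementary pairs contain none of the $v_j$. Call them spare. Let $u_i\neq v_i$ be a current entry of the first list. If $u_i=\bar v_i$, move it into a spare pair by a double cycle through two spare pairs. Once $u_i\notin\{v_i,\bar v_i\}$, apply the double cycle of $(u_i,v_i,w)$, where $w$ lies in a spare pair not containing $u_i$. Entries that are already in place are not moved. Hence $2d$ double cycles suffice.
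\end{proof}

For $3\leq j\leq k$ and $\theta\in[0,1]$, let $G_{j,\theta}$ be the kernel that moves each $x\in A_j$ to $x+e_j$ with probability $\theta$ and fixes all other states. It is a step: give unit $j$ the input $\ln\frac{\theta}{1-\theta}+R(jx_j-x_1-\cdots-x_{j-1})$ and let $R\to\infty$. The values $\theta=0,1$ follow by continuity. When $A_j$ is vacant, this step can be aimed at a single block.

\begin{lemma}\label{lem:move}
Let $5\leq m\leq n$ and $3\leq j\leq\min(k,m)$. Let $u,v\in\{0,1\}^m$ satisfy $v\notin\{u,\bar u\}$, $[u]\cap W_j=\emptyset$ and $[v]\cap A_j=\emptyset$. For every $\theta\in[0,1]$ there are $O(n^2)$ steps whose only effect on a distribution vanishing on $A_j$ is to move the fraction $\theta$ of the mass of $(u,t)$ to $(v,t)$, for every $t\in\{0,1\}^{n-m}$.
\end{lemma}

\begin{proof}
Let $A\subset\{0,1\}^m$ consist of the vectors beginning with $j$ zeros. Choose $a\in A$, taking $a=\bar v$ if $\bar v\in A$. The lists $(u,v,A\setminus\{a\})$ and $(a,a+e_j,A\setminus\{a\})$ are separated and have length $2^{m-j}+1\leq2^{m-1}-2$. By Lemma~\ref{lem:perm}(b), a product $\Phi$ of $O(m^2)$ gates maps the first to the second. Apply $\Phi$ to the first $m$ coordinates. Then $[a]$ carries the former mass of $[u]$, and the rest of $A_j$ is vacant. Now apply $G_{j,\theta}$ and then $\Phi^{-1}$.
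\end{proof}

A target need not have any zeros, so we must create the first vacant region. Here and below we argue backwards, replacing a target $p$ by a simpler distribution $q$ from which $p$ can be obtained.

\begin{lemma}\label{lem:room}
Every distribution $p$ is obtained in $O(n^52^{n-k})$ steps from a distribution that vanishes on $A_k$.
\end{lemma}

\begin{proof}
Suppose $A_k$ has occupied states. Let $\lambda$ be the least value of $p(a+e_k)/p(a)$ among them, attained at $a^*$. For all $a\in A_k$ put
\[
p'(a)=(1+\lambda)p(a),\qquad p'(a+e_k)=p(a+e_k)-\lambda p(a),
\]
and let $p'=p$ elsewhere. Then $p'$ is a distribution, and $G_{k,\lambda/(1+\lambda)}$ carries it to $p$. It has the same zeros in $A_k$ as $p$, and $p'(a^*+e_k)=0$.

By Lemma~\ref{lem:perm}(b), a product $\Phi$ of $O(n^2)$ gates sends $a^*$ to $a^*+e_k$ and fixes the other points of $A_k$. It carries $q=p'\circ\Phi$ to $p'$, and $q$ has one more zero in $A_k$ than $p$ has. After at most $2^{n-k}$ such rounds, $A_k$ is vacant.

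The gates depend on $p$. To fix the edges, allot $\binom n3$ layers to each gate, one for each triple of coordinates. In such a layer the units of the triple have that triple as parents, and every other unit has its own coordinate as parent. One of these layers performs the gate and the others copy. Unused gates and rounds are also replaced by copying. Each round now takes $O(n^5)$ steps.
\end{proof}

Next we let one unit perform $k$ transfers. \citet[Section~5]{M14} observed that a unit can be prescribed freely on affinely independent inputs that are suitably separated from the others. Hamming balls of radius one were used in this way for RBMs and conditional RBMs by \citet{CMS10} and \citet{MAG15}. We use $k-1$ neighbours of a point and one neighbour of its complement.

\begin{lemma}\label{lem:unit}
Let unit $i$ have a set $I_i\ni i$ of $k\geq4$ parents. Fix $r_0\in I_i\setminus\{i\}$ and a state $c$, and put
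\[
E_i=\{e_r:r\in I_i\setminus\{i\}\}\cup\{\one+e_{r_0}\}.
\]
In a step, the unit can flip $x_i$ with arbitrarily prescribed probabilities at the $k$ states in $c+E_i$, while copying $x_i$ whenever $x$ differs from each of $c$ and $\bar c$ in at least two coordinates of $I_i$.
\end{lemma}

\begin{proof}
Relabelling the values of the units, assume $c=0$. With real arithmetic, take the input
\[
R\Big(1+(k-3)x_i-\sum_{r\in I_i\setminus\{i\}}x_r\Big)+\sum_{r\in I_i}\theta_rx_r .
\]
If $x$ has between $2$ and $k-2$ ones in $I_i$, the bracket is at most $-1$ for $x_i=0$ and at least $1$ for $x_i=1$. So the unit copies as $R\to\infty$. On $E_i$ the bracket vanishes. The restrictions of the vectors in $E_i$ to $I_i$ are linearly independent over $\mathbb R$, so the $\theta_r$ can produce any $k$ input values there. The probabilities $0$ and $1$ are obtained as limits.
\end{proof}

The next lemma is the central one. It makes $nk$ transfers per layer, with an overhead that does not grow with the number of layers. Put $\beta=\lceil5\log_2n\rceil$, so that $n^5\leq2^\beta\leq2n^5$.

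\begin{lemma}\label{lem:batch}
Let $j\geq2$ and $0\leq s\leq k-1-j-\beta$. Let $P_1,Q_1,\ldots,P_r,Q_r$, with $r\leq nk$, be distinct blocks of dimension $s$ that do not meet $W_j$. Every distribution $p$ vanishing on $W_j$ is obtained in $2^s+O(n^5)$ steps from a distribution $q$ that vanishes on all $Q_\nu$ and agrees with $p$ outside these $2r$ blocks.
\end{lemma}

\begin{proof}
We construct bijections $P_\nu\to Q_\nu$, and steps with the following effect on distributions vanishing on $W_j$ and on all $Q_\nu$: each state of $P_\nu$ passes an individually chosen fraction of its mass to its partner in $Q_\nu$, and nothing else changes. The lemma follows by defining $q$ to carry the total $p$-mass of each pair of partners on the member in $P_\nu$.

1. {\em A linear code.} Put $h=k-1-s\geq j+\beta$, so that $2^h\geq4n^5$. Let $I$ consist of the first $h$ and the last $s$ coordinates. Write $\|x\|$ for the smaller of the Hamming distances of $x|_I$ from $0$ and from $\one$. This function is subadditive.

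We use a Gilbert--Varshamov argument. Choose $\Psi$ uniformly among the linear automorphisms of $\mathbb F_2^I$ that fix $\one$, and extend it by the identity on the other coordinates. Let $Sx$ denote the first $h$ coordinates of $\Psi x$. Then $Sx$ depends only on $x|_I$, and $S\one=\one$. If $e\in\mathbb F_2^I$ has between one and four ones, then $\Psi e$ is uniform on $\mathbb F_2^I\setminus\{0,\one\}$. So $Se\in\{0,\one\}$ has probability at most $2^{1-h}$. There are at most $n^4<2^{h-1}$ such vectors, and we fix a $\Psi$ for which none of these events occurs. It follows that
\begin{equation}\label{eq:code}
\|x\|\leq4\ \text{ and }\ Sx=0\quad\Longrightarrow\quad x|_I=0 .
\end{equation}
Indeed, write $x|_I=e+\varepsilon\one$, where $e$ has at most four ones. Then $Se=\varepsilon\one$, which forces $e=0$ and then $\varepsilon=0$.

The set $B=\{Sx:\|x\|\leq2\}$ contains $0$, is closed under complementation, and has at most $2+k(k-1)\leq n^2$ elements. Put $g_0=0$, and choose $g_1,\ldots,g_n\in\mathbb F_2^h$ in turn so that the sets $g_i+B$, $0\leq i\leq n$, are disjoint. This is possible because each choice must avoid at most $n|B|^2\leq n^5$ vectors. The union $\Sigma$ of these sets consists of at most $n^3$ complementary pairs.

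2. {\em Placing the vacant region.} There are $2^{h-j}\geq n^5$ prefixes of length $h$ that begin with $j$ zeros. By Lemma~\ref{lem:perm}(b), a product $\Phi$ of $O(n^5)$ gates on the first $h$ coordinates maps some of them to representatives of all the pairs in $\Sigma$. Since $\Phi$ commutes with complementation, every state with prefix in $\Sigma$ is the image of a state in $W_j$. Also, $\Phi$ permutes the blocks of dimension $s$. We begin with $\Phi$ and end with $\Phi^{-1}$. In between, we may therefore assume that all states with prefix in $\Sigma$ are initially vacant, and that the $P_\nu$ and $Q_\nu$ have prefixes outside $\Sigma$.

3. {\em Working positions.} Give unit $i$ the $k$ parents $I_i=I\cup\{i\}$ if $i\notin I$, and $I_i=I\cup\{h+1\}$ if $i\in I$. Take $E_i$ as in Lemma~\ref{lem:unit}, and let $F_i=E_i\cup(E_i+e_i)$. This set has $2k$ elements $o$, each with $\|o\|\leq2$. For $1\leq i\leq n$, $t\in\{0,1\}^s$ and $o\in F_i$ define
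\[
c_{i,t}=\Psi^{-1}(g_i,0,\ldots,0,t),\qquad
D_{i,o}=\{\Psi(c_{i,t}+o):t\in\{0,1\}^s\}.
\]
Each $D_{i,o}$ is a block of dimension $s$ with prefix in $g_i+B$. These $2nk$ blocks are distinct. For different $i$ the prefixes differ. If $D_{i,o}=D_{i,o'}$, then the first $n-s$ coordinates of $\Psi(o+o')$ vanish. So $o+o'$ vanishes outside $I$ and $S(o+o')=0$, and~\eqref{eq:code} gives $o=o'$.

4. {\em Loading.} Assign to the indices $\nu$ distinct pairs $(i,o)$ with $o\in E_i$. Move all the mass of each $P_\nu$ to its block $D_{i,o}$ by Lemma~\ref{lem:move}, with $m=n-s$, $\theta=1$ and vacant set $A_h$. The hypotheses hold for two reasons. The prefixes of $W_h$ lie in $g_0+B$, which none of our blocks uses. And exactly one of the two blocks has its prefix in $\Sigma$, which is closed under complementation. After these moves apply $\Psi^{-1}$, using Lemma~\ref{lem:perm}(a).

5. {\em Sharing.} Use one step for each $t\in\{0,1\}^s$, in which unit $i$ acts as in Lemma~\ref{lem:unit} with $c=c_{i,t}$. We claim that throughout these steps, every occupied state $x$ with $Sx\in g_i+B$ lies in $c_{i,t'}+F_i$ for some $t'$, and even in $c_{i,t'}+E_i$ if step $t'$ has not yet been made. This holds after loading.

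Suppose it holds before step $t$, and let $x$ be an occupied state at which unit $i$ may fail to copy. Then $\|x+c_{i,t}\|\leq1$, and hence $Sx\in g_i+B$. In particular, all other units copy at $x$. By the claim, $\|x+c_{i,t'}\|\leq2$ for the corresponding $t'$. Applying~\eqref{eq:code} to $c_{i,t}+c_{i,t'}$ gives $t'=t$, so $x\in c_{i,t}+E_i$.

Thus the only effect of step $t$ is to pass a freely chosen fraction of the mass of $c_{i,t}+o$ to $c_{i,t}+o+e_i$, for all $i$ and all $o\in E_i$. This preserves the claim.

6. {\em Unloading.} Apply $\Psi$. The transfers just made run from $D_{i,o}$ to $D_{i,o+e_i}$ along the translation by $\Psi e_i$. As in item 4, move $D_{i,o}$ back to $P_\nu$, and move $D_{i,o+e_i}$ to $Q_\nu$. This yields the required bijections and transfers.

Item 2 takes $O(n^5)$ steps, items 4 and 6 take $O(n^4)$, and item 5 takes $2^s$. Only the flip probabilities in item 5 depend on $p$.
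\end{proof}

\begin{lemma}\label{lem:block}
Let $2\leq j\leq k-1-\beta$, and let $P,Q$ be distinct blocks of dimension $d\leq n-j$ that do not meet $W_j$. Every distribution $p$ vanishing on $W_j$ is obtained in at most
\[
\frac{2^d}{nk}+O(n^92^{n-k})
\]
steps from a distribution that vanishes on $Q$ and agrees with $p$ outside $P\cup Q$.
\end{lemma}

\begin{proof}
Let $s_0=\min(d,k-1-j-\beta)$. Cut $P$ and $Q$ into blocks of dimension $s_0$, and pair those of $P$ with those of $Q$. There are $2^{d-s_0}\leq4n^52^{n-k}$ pairs. Apply Lemma~\ref{lem:batch} to full batches of exactly $nk$ pairs until fewer than $nk$ pairs remain. Halve the remaining blocks, which allows at most one further full batch, and continue in this way down to dimension $0$. One last batch of dimension $0$ handles what is left.

A full batch of dimension $s$ vacates $nk2^s$ states of $Q$. Hence the terms $2^s$ sum to at most $2^d/(nk)+1$. There are $O(n^42^{n-k})$ batches, each with overhead $O(n^5)$.
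\end{proof}

We refer to this operation as {\em merging $Q$ into $P$}. We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work backwards from the target. By Lemma~\ref{lem:room} we may assume that $A_k$ is vacant, at a cost of $O(n^52^{n-k})$ steps. Let $x^*=(0,1,0,\ldots,0)$, which lies outside $W_2$. By Lemma~\ref{lem:move} with $m=n$, $j=k$ and $u=x^*$, any single state $v\notin A_k\cup\{x^*,\bar x^*\}$ can be merged into $x^*$ at a cost of $O(n^2)$ steps.

Suppose first that $k<\beta+3$, so that $2^k\leq8n^5$. Merge all these states into $x^*$, at a cost of $O(n^22^n)=O(n^72^{n-k})$. What remains is a distribution on $\{x^*,\bar x^*\}$. It arises from a point mass in two steps: sample the first coordinate, and then let every unit copy or negate it.

Now suppose that $j_0=k-1-\beta\geq2$. Vacate $W_{j_0}$ by merging its states into $x^*$ one at a time. It has $O(n^52^{n-k})$ states, so this also costs $O(n^72^{n-k})$. Then use Lemma~\ref{lem:block} as follows.
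\begin{enumerate}
\item For $j=j_0,j_0-1,\ldots,3$, merge $[0^{j-1}1]$ and $[1^{j-1}0]$ into $[010^{j-2}]$. This enlarges the vacant region from $W_j$ to $W_{j-1}$.
\item With $W_2$ vacant, take $j=2$. Merge $[10]$ into $[01]$, and then $[010^r1]$ into $[010^r0]$ for $r=0,\ldots,n-3$.
\end{enumerate}
The result is the point mass at $x^*$. We have used Lemma~\ref{lem:block} at most $3n$ times. The vacated blocks are disjoint, so their sizes sum to at most $2^n$. The total number of steps is at most $2^n/(nk)+O(n^{10}2^{n-k})$, and no edge depends on the target.
\end{proof}

The top RBM served only to supply a point mass. So the theorem also holds for sigmoid belief networks whose top layer consists of independent units.

\subsection{Lower Bounds}

In our construction a unit has $k+1$ parameters and sets $k$ probabilities. The next theorem shows that, for $k=o(\sqrt n)$, no construction recovers the remaining parameter.

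\begin{theorem}[Depth required at given fan-in]\label{thm:lower}
For $1\leq k\leq n$,
\[
L(n,k)\geq\big(1-O(n^{-1/2})\big)\frac{2^n}{nk}.
\]
\end{theorem}

We consider targets whose probabilities lie on many widely separated scales, and count the bits needed to say which state lies on which scale. Sums are replaced by their dominant terms, as in the tropical analysis of RBMs by \citet{CMS10}. Each unit has $k+1$ scales at which its behaviour changes. Beyond the last of them it can produce either value, whatever its parents are. A layer with many such units transmits little information, and this lets us omit the last scale of most units from the description.

We use the theorem of \citet{C65} that affine halfspaces cut at most $2\sum_{i=0}^d\binom{N-1}{i}\leq2N^d$ subsets out of $N$ points in $\mathbb R^d$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $k>\sqrt n/4$ the claim follows from~\eqref{eq:count}. Otherwise put $f=\lceil k\sqrt n\rceil\leq n/2$ and $J=2^f$. Consider a universal DBN of depth $L$, and put $U=nL$. We may assume that $L\leq2^n$ and, after adding edges, that each unit below the top layer has exactly $k$ parents. In this proof, ``unit'' means a unit in one of the layers $0,\ldots,L-2$.

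1. {\em Targets.} Let $\rho:\{0,1\}^n\to\{0,\ldots,J-1\}$ be any of the $2^{f(2^n-1)}$ functions with $\rho(0)=0$. Let $R$ be large in terms of $n$, $k$ and $L$. Choose parameters for which the visible distribution $p$ is, at every state, within a factor $2$ of the distribution proportional to $\exp(1-R^{2\rho(x)})$. The normalizing sum lies between $1$ and $2^n$, so
\[
|\ln p(x)+R^{2\rho(x)}|\leq n+2 .
\]
We will extract from these parameters a short record that determines $\rho$.

2. {\em Costs.} The {\em preferred value} of a unit $u$ is $1$ if $\ell_u>0$ and $0$ otherwise. In a joint configuration of all layers, give $u$ the cost $0$ if it takes its preferred value, and the cost $|\ell_u|$ if it does not. The conditional probability of its value then lies between $\frac12e^{-\mathrm{cost}}$ and $e^{-\mathrm{cost}}$. Give the top RBM the cost $-\ln\mu(x^{L-1},x^L)$.

Let $\gamma(x)$ be the minimum, over the $2^U$ configurations with visible state $x$, of the largest cost occurring in the configuration. Then
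\[
\gamma(x)-U\leq-\ln p(x)\leq(U+1)\gamma(x)+U .
\]
Let $\kappa\geq1$ bound the sum of the absolute values of the affine coordinates of any point of $\{0,1\}^k$ in any affine basis drawn from $\{0,1\}^k$. For $0\leq j<J$ put $\tau_j=R^{2j+1}$. For large $R$ we obtain
\begin{equation}\label{eq:gap}
\gamma(x)\leq\tau_j\ \text{ if }\rho(x)\leq j,\qquad
\gamma(x)>\kappa\tau_j\ \text{ if }\rho(x)>j .
\end{equation}

3. {\em Levels.} For each unit $u$ choose parent patterns $y_0,\ldots,y_k\in\{0,1\}^k$ in turn, with $y_r$ minimizing $|\ell_u|$ outside the affine hull of the earlier ones. The numbers $|\ell_u(y_r)|$ are nondecreasing in $r$. Let $d_u(j)$ count those that are at most $\tau_j$. Let $V_u(j)$ be the set of patterns in the affine hull of the first $d_u(j)$ of the $y_r$. By construction, $V_u(j)$ contains every pattern with $|\ell_u|\leq\tau_j$, and $|\ell_u|\leq\kappa\tau_j$ on $V_u(j)$.

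Call a configuration {\em admissible at level $j$} if the top RBM has cost at most $\tau_j$, and each unit $u$ takes its preferred value unless its parent pattern lies in $V_u(j)$. Every configuration with all costs at most $\tau_j$ is admissible, and every admissible configuration has all costs at most $\kappa\tau_j$. By~\eqref{eq:gap}, the visible states of the admissible configurations form exactly the set $\{x:\rho(x)\leq j\}$.

Let $Y_l(j)$ be the set of states of layer $l$ in these configurations. For $l\leq L-2$ it is determined by $Y_{l+1}(j)$, together with the preferred values and the sets $V_u(j)$ of layer $l$. Call $u$ {\em free} at level $j$ if $d_u(j)=k+1$. A free unit stays free at all later levels. Call a layer {\em loose} at level $j$ if it has at least $f$ free units. The set $Y_l(j)$ is invariant under flipping a free unit. For a loose layer it is therefore specified by $f$ free coordinates and $2^{n-f}$ further bits.

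4. {\em The record.} We write down the following data.
\begin{enumerate}
\item[(i)] For each unit, its preferred value as a function of its parents, and the patterns $y_0,\ldots,y_k$. By Cover's bound this takes $O(k^2)$ bits per unit.
\item[(ii)] For each unit and each $r=1,\ldots,k$, the first level at which $d_u(j)\geq r$, or the fact that there is none. This takes $k(f+1)$ bits per unit.
\item[(iii)] For each layer, the $f$ units that become free first, and the levels at which they do. Ties are broken arbitrarily, and ``never'' is allowed as a level. This takes $n+f(f+1)$ bits per layer.
\item[(iv)] For each level $j$, the least index $l$ of a loose layer and the set $Y_l(j)$. If no layer is loose, we take $l=L-1$.
\end{enumerate}
For a loose layer, an entry of (iv) takes $2^{n-f}+O(n)$ bits. The set $Y_{L-1}(j)$ is a projection of $\{-\ln\mu\leq\tau_j\}$. The latter is cut out of $4^n$ points by a halfspace in the at most $n^2+2n$ sufficient statistics of the RBM, so it takes $O(n^3)$ bits. Altogether, (iv) takes $2^n+O(n^32^f)$ bits.

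The record determines $\rho$. Given $j$, start from the set $Y_l(j)$ in (iv). Each layer below $l$ has fewer than $f$ free units at level $j$, so (iii) identifies all of them. For the other units, (ii) gives $d_u(j)$. With (i) we can then compute $Y_{l-1}(j),\ldots,Y_0(j)$, and the last of these sets is $\{x:\rho(x)\leq j\}$.

5. {\em Counting.} Comparing the length of the record with the number of functions $\rho$ gives
\[
f(2^n-1)\leq U\big(kf+O(k^2)\big)+L\big(n+f(f+1)\big)+2^n+O(n^32^f).
\]
Divide by $f$ and use $f\leq n/2$ to get
\[
2^n\big(1-O(1/f)\big)\leq U\big(k+O(k^2/f+f/n)\big)=nLk\big(1+O(n^{-1/2})\big).
\]
Since $f\geq\sqrt n$, the theorem follows.
\end{proof}

If $k\geq13\log_2n$, the second term in Theorem~\ref{thm:upper} is $O(1/n)$ times the first. Hence:

\begin{corollary}\label{cor:tight}
Uniformly for $13\log_2n\leq k\leq n$,
\[
L(n,k)=\big(1+O(n^{-1/2})\big)\frac{2^n}{nk}.
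\]
If moreover $k=o(\sqrt n)$, then $L(n,k)=\frac{2^n}{n(k+o(1))}$.
\end{corollary}

Finally, we show that three parents are necessary.

\begin{proposition}\label{prop:two}
For $n\geq4$, no DBN of width $n$ and fan-in $2$ approximates the uniform distribution on the vectors of even parity arbitrarily well. In particular, $L(n,2)=\infty$.
\end{proposition}

\begin{proof}
Suppose a sequence of parameters does so. Pass to a subsequence along which the joint distribution and all conditional probabilities converge, and along which the preferred values of all units in the layers $0,\ldots,L-1$ are fixed functions of their parents.

Assume that layer $l<L$ is, in the limit, uniform on a parity class. Let $F$ map a state of layer $l+1$ to the vector of preferred values in layer $l$. A product distribution supported in a parity class is a point mass. So each state $x$ of layer $l+1$ with positive limiting probability leads to $F(x)$ with limiting probability one. The image of $F$ thus contains a parity class. Since $n\geq4$, any three components of $F$ take all eight joint values.

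Each component is a nonconstant threshold function of at most two variables. Up to negation it is a conjunction of one or two literals. No variable occurs with opposite signs in two of these conjunctions, because they could not both be true. Each conjunction contains a variable that occurs in no other, because it would otherwise be implied by at most two of the others. These $n$ private variables are all the variables, so every conjunction is a single literal. Hence $F$ only permutes and negates coordinates, and layer $l+1$ is also uniform on a parity class.

By induction this holds up to layer $L$. For the last map $F$, the probability $\mu(F(x),x)$ tends to $2^{1-n}$ on one parity class and to $0$ on the other. But $\ln\mu(F(x),x)$ is a polynomial of degree at most $2<n$ in $x$, so its sums over the two classes are equal for all parameters. This is a contradiction.
\end{proof}

\section{Conclusion}

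For $n\geq5$, universal DBNs of width $n$ exist exactly when the units may have at least three parents. From fan-in $13\log_2n$ on, their minimal depth is asymptotically $\frac{2^n}{nk}$. In this range depth and fan-in can be traded freely: the product of depth, width and fan-in is always about $2^n$. For fully connected layers the depth is at most $\frac{2^n}{n^2}+O(n^{10})$, which is within a factor $1+O(1/n)$ of the counting bound.

These results are asymptotic. We have not optimized the exponent $10$, and for small $n$ the bound of \citet{MA11} remains the better one.

Two questions are left open. For $k=n$, we do not know where $L(n,n)$ lies between $\frac{2^n}{n(n+1)}$ and $\frac{2^n}{n^2}$, because the $O(k^2)$ bits per unit in the proof of Theorem~\ref{thm:lower} are no longer negligible. For constant $k\geq3$, our bounds differ by a polynomial factor, and we do not know whether depth $O(2^n/n)$ is enough.

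\begin{thebibliography}{99}

\bibitem[Barenco et~al.(1995)]{B95}
A.~Barenco, C.~H. Bennett, R.~Cleve, D.~P. DiVincenzo, N.~Margolus, P.~Shor, T.~Sleator, J.~A. Smolin and H.~Weinfurter. Elementary gates for quantum computation. {\em Physical Review A}, 52:3457--3467, 1995.

\bibitem[Cover(1965)]{C65}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.

\bibitem[Cueto et~al.(2010)]{CMS10}
M.~A. Cueto, J.~Morton and B.~Sturmfels. Geometry of the restricted Boltzmann machine. In {\em Algebraic Methods in Statistics and Probability II}, Contemporary Mathematics 516. AMS, 2010.

\bibitem[Hinton et~al.(2006)]{HOT06}
G.~E. Hinton, S.~Osindero and Y.-W. Teh. A fast learning algorithm for deep belief nets. {\em Neural Computation}, 18:1527--1554, 2006.

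\bibitem[Le~Roux and Bengio(2010)]{LB10}
N.~Le~Roux and Y.~Bengio. Deep belief networks are compact universal approximators. {\em Neural Computation}, 22:2192--2207, 2010.

\bibitem[Merkh and Mont\'ufar(2022)]{MM22}
T.~Merkh and G.~Mont\'ufar. Stochastic feedforward neural networks: Universal approximation. In {\em Mathematical Aspects of Deep Learning}, pages 267--313. Cambridge University Press, 2022.

\bibitem[Mont\'ufar(2014)]{M14}
G.~Mont\'ufar. Universal approximation depth and errors of narrow belief networks with discrete units. {\em Neural Computation}, 26, 2014. arXiv:1303.7461.

\bibitem[Mont\'ufar and Ay(2011)]{MA11}
G.~Mont\'ufar and N.~Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. {\em Neural Computation}, 23:1306--1319, 2011. arXiv:1005.1593.

\bibitem[Mont\'ufar et~al.(2015)]{MAG15}
G.~Mont\'ufar, N.~Ay and K.~Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. {\em Journal of Machine Learning Research}, 16, 2015. arXiv:1402.3346.

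\bibitem[Shende et~al.(2003)]{SPMH03}
V.~V. Shende, A.~K. Prasad, I.~L. Markov and J.~P. Hayes. Synthesis of reversible logic circuits. {\em IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems}, 22:710--722, 2003.

\bibitem[Smirnov(2026)]{S26}
G.~Smirnov. Deep belief networks are exact. arXiv:2609.05572, 2026.

\bibitem[Sutskever and Hinton(2008)]{SH08}
I.~Sutskever and G.~E. Hinton. Deep, narrow sigmoid belief networks are universal approximators. {\em Neural Computation}, 20:2629--2636, 2008.

\bibitem[Toffoli(1980)]{T80}
T.~Toffoli. Reversible computing. In {\em Automata, Languages and Programming}, Lecture Notes in Computer Science 85, pages 632--644. Springer, 1980.

\end{thebibliography}

\end{document}
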